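# Linear Convergence of the Proximal Point Algorithm without a Growth Condition, for Gaussian Right-Hand Sides and Domains of Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Luque proved that the proximal point algorithm (PPA) for a maximal monotone operator $T$ is asymptotically linearly convergent when $T^{-1}$ satisfies a linear growth condition. We dispense with that condition for the equation $v\in Tz$, where $v$ is a nondegenerate Gaussian vector in a separable Hilbert space. The only further assumption on $T$ is that its domain has finite Gaussian width $\ell$ relative to the law of $v$. In $\mathbb R^n$ this means that the domain is bounded.

With probability at least $1-p$, the exact algorithm with parameters $c_k\ge c$ halves its error every $O(1+(\ell/c+\ell^2/c^2)/p)$ steps, from every starting point and from the first iteration on. The implied constant is absolute, and for $p\le1/2$ the order cannot be improved. Luque's estimate, even with the best local growth constant, can call for a number of steps of order $\ell^2/(cp)^2$. We also treat summable relative errors, and give a localized version for arbitrary maximal monotone operators in $\mathbb R^n$. For a compact domain of infinite width, linear convergence can fail almost surely.

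## 1. Introduction

Let $H$ be a separable real Hilbert space, of finite or infinite dimension, and let $T$ be a maximal monotone operator on $H$ with domain $D(T)$. For a given $v\in H$ we consider the equation
$$v\in Tz .$$
It has a solution for every $v$ when $D(T)$ is bounded (Brézis 1973, Ch. II). In convex minimization, changing $v$ adds a linear term to the objective. In the dual of a convex program, it moves the right-hand sides of the constraints.

Given parameters $c_k>0$, put $P_k=(I+c_k(T-v))^{-1}$. These mappings are nonexpansive and defined on all of $H$. The exact PPA is $z^{k+1}=P_kz^k$. For the approximate algorithm we use the criterion of Rockafellar (1976a) and Luque (1984):
$$(A_r)\qquad |z^{k+1}-P_kz^k|\le\varepsilon_k\min\{1,|z^{k+1}-z^k|^r\},\qquad r\ge1,\quad \sum_k\varepsilon_k<\infty .$$
If $z^*$ is a solution, $y=P_kz-z^*$ and $u=(z-P_kz)/c_k$, then $v+u\in T(P_kz)$, and
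$$|z-z^*|^2=|y|^2+2c_k\langle y,u\rangle+c_k^2|u|^2,\qquad \langle y,u\rangle\ge0. \tag{1.1}$$

The basic result on linear convergence reads as follows.

**Theorem 1.1** (Luque 1984, Th. 2.1). *Suppose that $T^{-1}v\neq\emptyset$ and that, for some $a,\delta>0$,*
$$\operatorname{dist}(z,T^{-1}v)\le a|w-v|\quad\text{whenever } w\in Tz,\ |w-v|<\delta. \tag{1.2}$$
*Under $(A_r)$ with $c_k\uparrow c$, the distance from $z^k$ to $T^{-1}v$ tends to zero linearly, with asymptotic factor at most $a/(a^2+c^2)^{1/2}$.*

Luque showed that a plane rotation attains this factor. The local form of (1.2), metric subregularity, underlies the later theory as well; see Leventhal (2009), Li, Rockafellar and Sun (2026), and Jiang (2026).

The closest earlier result to ours is the generic linear convergence theorem of Rockafellar (2023), in which the rate is expressed through the modulus of subregularity. In finite dimensions, (1.2) holds for almost every $v$ in the range of $T$, by the differentiability theorem of Mignot (1976). Genericity alone, however, bounds neither $a$ nor the time at which the linear phase begins. Quantitative bounds under random perturbation, in the sense of the smoothed analysis of Spielman and Teng (2004), are known for special problems. An example is the work of Anagnostides and Sandholm (2024) on matrix games with perturbed payoffs.

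We obtain such bounds for general maximal monotone operators. Fix an orthonormal basis $\{e_i\}$ and numbers $\sigma_i>0$ with $\sum\sigma_i^2<\infty$. Let $\gamma$ be the law of
$$v=\sum_i\sigma_i\xi_ie_i,$$
where the $\xi_i$ are independent standard normal variables. A nonzero mean can be absorbed into $T$. Writing $z_i=\langle z,e_i\rangle$, define the *width* of a nonempty set $K$ by
$$\ell(K)=\sup_n\ \mathbb E\,\sup_{z\in K}\sum_{i\le n}\frac{\xi_iz_i}{\sigma_i}.$$

The width is unchanged by translation and by passage to the closed convex hull. In $\mathbb R^n$ with all $\sigma_i=\sigma$, a ball of radius $R$ has width at most $\sqrt nR/\sigma$. An ellipsoid with semiaxes $R_ie_i$ has width at most $(\sum R_i^2/\sigma_i^2)^{1/2}$, which can be finite in infinite dimensions. Since $\ell(K-K)=2\ell(K)$ and $\mathbb E|\xi_1|=\sqrt{2/\pi}$, we have
$$\sum_i y_i^2/\sigma_i^2\le2\pi\,\ell(K)^2\qquad(y\in K-K). \tag{1.3}$$
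In particular, sets of finite width are bounded.

Section 2 contains the main result. Suppose that $D(T)$ has width at most $\ell$ and that $c_k\ge c$. Outside a set of right-hand sides of probability at most $p$, the exact algorithm halves its error every
$$O\!\left(1+\frac1p\Big(\frac\ell c+\frac{\ell^2}{c^2}\Big)\right)$$
steps. For the same right-hand sides, (1.2) holds with $\delta=\infty$ and $a=O(\ell/p)$.

Section 3 shows that both orders are optimal for $p\le 1/2$. It also shows that the first bound cannot be obtained from Theorem 1.1, which leads to $p^{-2}$ in place of $p^{-1}$. Section 4 shows that finite width cannot be weakened to compactness. Our results concern most right-hand sides; for one prescribed $v$ they do not replace Theorem 1.1. The numerical constants have not been optimized.

Two ideas in the proof come from elsewhere. Stein and Strömberg (1983) used the maximal ergodic theorem to control dependence on the dimension, and Ambrosio, Bruè and Trevisan (2018) used semigroup maximal functions to obtain Lipschitz estimates in Gaussian spaces. The control of Jacobian minors of monotone mappings goes back to Alberti and Ambrosio (1999). We combine these ideas with a potential function that telescopes along the iterates.

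We close the section with an approximation principle. Fix a nonempty family $\mathcal C$ of finite strings $(c_0,\dots,c_{m-1})$ of positive numbers. Call $v$ *good for $T$* if there is a point $z^*$ such that the exact PPA satisfies
$$|z^m-z^*|\le\tfrac12|z^0-z^*| \tag{1.4}$$
for every $z^0$ and every string in $\mathcal C$. Starting the algorithm at a solution shows that every solution then equals $z^*$.

**Proposition 1.2.** *Let $T$ be maximal monotone on $H$, with bounded domain. Let $T_j$ be maximal monotone on closed subspaces $H_j$ whose orthogonal projections $\Pi_j$ tend pointwise to $I$. Suppose that every point of the graph of $T$ is the limit of a sequence $(z_j,w_j)$ with $w_j\in T_jz_j$.*

*If $v_j\in H_j$ is good for $T_j$ and $v_j\to v$, then $v$ is good for $T$. If, for each $j$, the vector $\Pi_jv$ is good for $T_j$ with probability at least $1-p$, then $v$ is good for $T$ with probability at least $1-p$.*

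**Proof.** Suppose that a step for $(T,v)$ with parameter $c$ sends $x$ to $z$, so that $x=z+c(w-v)$ with $w\in Tz$. Choose $(z_j,w_j)\to(z,w)$ as in the hypothesis. The step for $(T_j,v_j)$ is nonexpansive and sends $z_j+c(w_j-v_j)$ to $z_j$. Hence, if $x_j\in H_j$ and $x_j\to x$, the images of $x_j$ tend to $z$. By induction, the iterates for $(T_j,v_j)$ started at $\Pi_jz^0$ converge to those for $(T,v)$ started at $z^0$.

Let $z_j^*$ be the point associated with $v_j$, and choose $z^*\in T^{-1}v$. Taking $z^0=z^*$ gives
$$|z^*-z_j^*|\le\tfrac12|z^*-z_j^*|+o(1),$$
so $z_j^*\to z^*$. We can now pass to the limit in (1.4) for any $z^0$.

The case $T_j=T$ shows that the set of good vectors is closed, hence measurable. Under the last hypothesis, $\Pi_jv$ is good for infinitely many $j$ with probability at least $1-p$. Apply the first assertion along those indices. ∎

## 2. Linear Convergence

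**Theorem 2.1.** *Let $T$ be maximal monotone, with $\ell(D(T))\le\ell$ for some $\ell\in(0,\infty)$, and let $0<p<1$. There is a set $\Omega$ with $\gamma(\Omega)\ge1-p$ such that, for every $v\in\Omega$, the equation $v\in Tz$ has a unique solution $z^*$ and the following statements hold.*

*(a) For every $z^0$ and every $m\ge1$, the exact PPA satisfies $|z^m-z^*|\le\frac12|z^0-z^*|$ whenever*
$$c_0+\dots+c_{m-1}\ \ge\ \ell\left(\frac{6000}p+90\sqrt{\frac mp}\right). \tag{2.1}$$

*(b) With $a=6090\,\ell/p$, one has $|z-z^*|\le a|w-v|$ for all $z$ and all $w\in Tz$.*

*(c) Let $\{z^k\}$ satisfy $(A_r)$ with $\varepsilon_k\le\frac12$ and $c_k\ge c>0$. Then, for all $k\ge0$,*
$$|z^k-z^*|\le2^{-\lfloor k/m\rfloor}\exp\Big(4\sum_{j<k}\varepsilon_j\Big)|z^0-z^*|,\qquad m=\left\lceil\frac{12000}p\Big(\frac\ell c+\frac{\ell^2}{c^2}\Big)\right\rceil. \tag{2.2}$$

Letting $p\to0$ gives linear convergence for $\gamma$-almost every $v$, also when $H$ is infinite-dimensional.

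From now on $\mathcal C$ is the family of strings satisfying (2.1). We first prove two lemmas in a smooth setting. In both, $H=\mathbb R^n$, $K$ is a compact convex set of width at most $\ell$, and $T=S^{-1}$, where $S:\mathbb R^n\to K$ is monotone and smooth, with bounded derivatives.

Let $A$ be the Jacobian of $S$, with symmetric part $M$ and skew part $W$. Monotonicity makes $M$ positive semidefinite, so the operator norms satisfy
$$\|A\|\le\operatorname{tr}A+\|W\|.$$
Put $L=\operatorname{diag}(\sigma_i^{-2})$, $|y|_L^2=\langle y,Ly\rangle$, and
$$\Delta=\max_{y\in K-K}|y|_L,\qquad \psi(x)=\max_{y\in K-K}\langle y,Lx\rangle\ge0 .$$
By (1.3) and the definition of width, $\Delta\le\sqrt{2\pi}\,\ell$ and $\int\psi\,d\gamma\le2\ell$.

**Lemma 2.2.** *In this setting, $\int\operatorname{tr}A\,d\gamma\le\ell$ and $\int\|W\|^2d\gamma\le4\ell^2$.*

**Proof.** All integrals are with respect to $\gamma$. We use the integration by parts formula $\int\operatorname{div}V=\int\langle V,Lx\rangle$. Set
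$$\phi(x)=\langle S(x),Lx\rangle,\qquad h(x)=\max_{z\in K}\langle z,Lx\rangle .$$
Then $\phi\le h$ and $0\le\int h\le\ell$. Hence $\int\operatorname{tr}A=\int\phi\le\ell$.

In terms of Frobenius norms, $\operatorname{tr}(A^2)=|M|_F^2-|W|_F^2$ and $|M|_F\le\operatorname{tr}A$. The nonzero singular values of $W$ occur in pairs. Therefore
$$2\|W\|^2\le(\operatorname{tr}A)^2-\operatorname{tr}(A^2)=\operatorname{div}\big((\operatorname{tr}A)S-AS\big).$$
We have $\nabla\phi=A^{\mathsf T}Lx+LS$ and $\int\langle S,\nabla\phi\rangle=\int(\phi^2-\phi\operatorname{tr}A)$. It follows that
$$2\int\|W\|^2\le\int\big(\phi\operatorname{tr}A-\langle AS,Lx\rangle\big)=\int\big(2\phi\operatorname{tr}A-\phi^2+|S|_L^2\big).$$

The function $h$ is Lipschitz, and almost everywhere $\nabla h=L\hat z$ with $\hat z(x)\in K$. Since $\operatorname{tr}A\ge0$,
$$\int\phi\operatorname{tr}A\le\int h\operatorname{tr}A=\int\big(h\phi-\langle L\hat z,S\rangle\big).$$
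Using $2h\phi-\phi^2\le h^2$, we obtain
$$2\int\|W\|^2\le\int\big(h^2-|\hat z|_L^2+|S-\hat z|_L^2\big).$$
The Gaussian Poincaré inequality states that
$$\int h^2-\Big(\int h\Big)^2\le\int\langle L^{-1}\nabla h,\nabla h\rangle=\int|\hat z|_L^2.$$
Thus $2\int\|W\|^2\le\ell^2+\Delta^2\le8\ell^2$. ∎

The square integrability of the skew part is what will produce $p^{-1}$ rather than $p^{-2}$ in (2.2).

Let $\xi$ be a standard normal vector in $\mathbb R^n$. The Ornstein–Uhlenbeck semigroup, which preserves $\gamma$, is given by
$$U_sf(v)=\mathbb Ef(X_s),\qquad X_s=e^{-sL/2}v+\sqrt s\,C_s\xi,\qquad C_s=\big((sL)^{-1}(I-e^{-sL})\big)^{1/2}.$$
Define
$$g=\frac{\operatorname{tr}A}\ell+\frac\psi{2\ell}+\frac{\|W\|^2}{4\ell^2},\qquad g^*(v)=\sup_{s>0}\frac1s\int_0^sU_{s'}g(v)\,ds' .$$
By Lemma 2.2, $\int g\,d\gamma\le3$.

Hopf's maximal inequality (Krengel 1985, Ch. 1) states that a Markov operator $U$ preserving $\gamma$ satisfies, for integrable $g\ge0$ and $\Lambda>0$,
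$$\gamma\Big\{\sup_{N\ge1}\frac1N\sum_{j<N}U^jg>\Lambda\Big\}\le\frac1\Lambda\int g\,d\gamma .$$
Apply it to $U=U_\epsilon$ and let $\epsilon\to0$. The function $s\mapsto U_sg(v)$ is continuous, so its Riemann sums converge. Fatou's lemma then gives
$$\gamma\{g^*>3/p\}\le p. \tag{2.3}$$

We also need the Maurey–Pisier inequality (Pisier 1986, Ch. 2). For Lipschitz $f:\mathbb R^n\to\mathbb R$,
$$\mathbb E|f(\xi)-\mathbb Ef(\xi)|\le\sqrt{\pi/2}\ \mathbb E|\nabla f(\xi)|. \tag{2.4}$$

**Lemma 2.3.** *In the smooth setting, every $v$ with $g^*(v)\le3/p$ is good for $T$.*

**Proof.** Write $\Lambda=3/p>3$ and $z^*=S(v)$. Consider $m$ exact steps satisfying (2.1), and put
$$y_k=z^k-z^*,\qquad u_k=\frac{y_k-y_{k+1}}{c_k},\qquad d=|y_0|,\qquad t=\sum_{k<m}c_k .$$
We may assume $d>0$. We have $y_{k+1}=S(v+u_k)-S(v)$. By (1.1), the norms $|y_k|$ are nonincreasing and
$$\sum_{k<m}c_k\langle y_{k+1},u_k\rangle\le\frac{d^2}2,\qquad\sum_{k<m}c_k|u_k|\le\sqrt m\,d. \tag{2.5}$$

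*Step 1: choice of a scale.* Let $s_0=(10d/t)^2$. Since $g^*(v)\le\Lambda$, some $s\in[s_0,2s_0]$ satisfies $U_sg(v)\le2\Lambda$. Fix this $s$, and write $\rho=\sqrt s$, $X=X_s$, $C=C_s$. Then $10d/t\le\rho\le15d/t$, and
$$\mathbb E\operatorname{tr}A(X)\le2\Lambda\ell,\qquad\mathbb E\|W(X)\|\le3\sqrt\Lambda\,\ell,\qquad\mathbb E\|A(X)\|\le4\Lambda\ell. \tag{2.6}$$

The diagonal entries of $C^2$ are $(1-e^{-\tau_i^2})/\tau_i^2$, where $\tau_i=\rho/\sigma_i$. They lie between $1/(1+\tau_i^2)$ and $1$, so they differ from $1$ by at most $\tau_i/2$. Hence
$$\|C\|\le1,\qquad|(I-C^2)y|\le\rho\Delta/2\quad(y\in K-K). \tag{2.7}$$
Also, $v-e^{-sL/2}v=\frac12\int_0^s\mathbb E[LX_{s'}]\,ds'$. For $y\in K-K$ this gives
$$|\langle y,v-e^{-sL/2}v\rangle|\le\frac12\int_0^sU_{s'}\psi(v)\,ds'\le\Lambda\ell\rho^2. \tag{2.8}$$

*Step 2: monotonicity against the random point $X$.* Define the following functions of $\xi$:
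$$F=S(X)-S(v),\qquad G=CF,\qquad Q=\rho\langle G,\xi\rangle+\Lambda\ell\rho^2 .$$
The Jacobian of $G$ is $G'=\rho\,CA(X)C$.

For any $u$, let $y=S(v+u)-S(v)$. Monotonicity between $X$ and $v+u$, together with (2.8) applied to $F-y\in K-K$, gives
$$\langle F-y,\rho C\xi-u\rangle+\Lambda\ell\rho^2\ge0.$$
For $u=0$ this says that $Q\ge0$. For general $u$, we apply (2.7) to $F$ and obtain
$$\rho\langle Cy,\xi\rangle+\langle G,Cu\rangle\le Q+\langle y,u\rangle+\rho\Delta|u|/2. \tag{2.9}$$

Put $Q_1=\rho\operatorname{tr}G'+\Lambda\ell\rho^2$. The diagonal entries of $A$ are nonnegative, so $0\le\operatorname{tr}G'\le\rho\operatorname{tr}A(X)$. Thus $Q_1\ge0$, and integration by parts yields
$$\mathbb EQ=\mathbb EQ_1\le3\Lambda\ell\rho^2. \tag{2.10}$$

*Step 3: the size of $G$.* Let $\Phi$ be the standard normal distribution function. For a unit vector $e$, write $\xi_e=\langle\xi,e\rangle$ and $G_e=\langle G,e\rangle$. Integration by parts gives
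$$\rho\,\mathbb E[\Phi'(\xi_e)G_e]=\mathbb E[\Phi(\xi_e)Q]-\mathbb E[\Phi(\xi_e)Q_1].$$
Both expectations on the right lie in $[0,3\Lambda\ell\rho^2]$.

The weight $\omega=2\sqrt\pi\,\Phi'(\xi_e)$ has mean $1$ and satisfies $|1-\omega|\le1$. Since
$$\mathbb EG_e=\mathbb E[\omega G_e]+\mathbb E[(1-\omega)(G_e-\mathbb EG_e)],$$
the estimates (2.4) and (2.6) imply
$$\mathbb E|G_e|\le|\mathbb E[\omega G_e]|+2\,\mathbb E|G_e-\mathbb EG_e|\le(6\sqrt\pi+4\sqrt{2\pi})\Lambda\ell\rho\le21\Lambda\ell\rho. \tag{2.11}$$

*Step 4: the potential.* For $|x|\le1$ define
$$\nu=\sqrt{2-|x|^2},\qquad\zeta=\frac{\langle\xi,x\rangle}\nu,\qquad\beta=\frac12+\Phi(\zeta),\qquad\chi=\frac{\Phi'(\zeta)}\nu,$$
and
$$\Psi(x)=\mathbb E\big[\beta\,\langle G,x\rangle\big].$$
Here $0\le\chi\le\frac12$. By (2.11), $|\Psi(x)|\le\frac{63}2\Lambda\ell\rho$.

Let $\partial_q$ denote differentiation with respect to $x$ in the direction $q$. Direct calculation gives
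$$\partial_q\beta=\chi\langle\xi,q\rangle+\frac{\chi\zeta}\nu\langle x,q\rangle=\chi\langle\xi,q\rangle-\langle\nabla_\xi\chi,q\rangle .$$
Consequently, for every smooth Lipschitz function $f$ of $\xi$,
$$\mathbb E[f\,\partial_q\beta]=\mathbb E[\chi\langle\nabla f,q\rangle]. \tag{2.12}$$

Now put
$$\varphi=\beta+\partial_q\beta\big|_{q=x}=\frac12+\Phi(\zeta)+\frac2{\nu^2}\,\zeta\Phi'(\zeta).$$
This weight satisfies
$$0\le\varphi\le2,\qquad\mathbb E\varphi=1,\qquad\mathbb E[\varphi\,\xi]=x/\sqrt\pi. \tag{2.13}$$
The first property follows from $|\zeta\Phi'(\zeta)|<\frac14$ and $\nu\ge1$. The second holds because $\varphi-1$ is odd in $\xi$. For the third, integration by parts gives $\mathbb E[\beta\xi]=x\,\mathbb E\chi$. By (2.12), the other summand of $\varphi$ contributes the same amount. Finally, $\mathbb E\chi=(2\pi(\nu^2+|x|^2))^{-1/2}=1/(2\sqrt\pi)$.

We have $\langle G'q,x\rangle=\langle G'x,q\rangle+2\rho\langle CW(X)Cq,x\rangle$. Apply (2.12) first to $f=\langle G,x\rangle$ in the direction $q$, and then to $f=\langle G,q\rangle$ in the direction $x$. This gives
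$$\begin{aligned}\partial_q\Psi(x)&=\mathbb E[\beta\langle G,q\rangle]+\mathbb E[\chi\langle G'q,x\rangle]\\&=\mathbb E[\varphi\langle G,q\rangle]+2\rho\,\mathbb E[\chi\langle CW(X)Cq,x\rangle].\end{aligned}$$
By (2.6),
$$\mathbb E[\varphi\langle G,q\rangle]\ge\partial_q\Psi(x)-3\sqrt\Lambda\,\ell\rho\,|q|. \tag{2.14}$$

*Step 5: summation along the iterates.* For $0\le\tau\le c_k$, put
$$x(\tau)=C(y_{k+1}+\tau u_k)/d.$$
The vector $y_{k+1}+\tau u_k$ lies on the segment from $y_{k+1}$ to $y_k$, so $|x(\tau)|\le1$. By (2.7) and $\langle y_{k+1},u_k\rangle\ge0$,
$$d\,\langle Cy_{k+1},x(\tau)\rangle\ge|y_{k+1}|^2-\rho\Delta d/2\ge|y_m|^2-\rho\Delta d/2 .$$

Take $(y,u)=(y_{k+1},u_k)$ in (2.9), multiply by the weight $\varphi$ associated with $x(\tau)$, and take expectations. Use (2.10), (2.13), (2.14) with $q=Cu_k$, and $\Delta/2\le\sqrt\Lambda\,\ell$. The result is
$$\frac\rho{\sqrt\pi\,d}\Big(|y_m|^2-\frac{\rho\Delta d}2\Big)+d\,\frac{\mathrm d}{\mathrm d\tau}\Psi(x(\tau))\le6\Lambda\ell\rho^2+\langle y_{k+1},u_k\rangle+4\sqrt\Lambda\,\ell\rho|u_k| .$$

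Integrate over $[0,c_k]$ and sum over $k<m$. The terms in $\Psi$ telescope to
$$d\,\big(\Psi(Cy_0/d)-\Psi(Cy_m/d)\big)\ge-63\Lambda\ell\rho d.$$
With (2.5) we obtain
$$\frac{\rho t}{\sqrt\pi\,d}\Big(|y_m|^2-\frac{\rho\Delta d}2\Big)\le63\Lambda\ell\rho d+6\Lambda\ell\rho^2t+\frac{d^2}2+4\ell\rho d\sqrt{\Lambda m}.$$
Now use $10d/t\le\rho\le15d/t$, $\Delta\le\Lambda\ell$ and $\Lambda=3/p$:
$$\begin{aligned}\frac{|y_m|^2}{d^2}&\le\frac{\sqrt\pi}{20}+(7.5+153\sqrt\pi)\frac{\Lambda\ell}t+4\sqrt\pi\,\frac{\ell\sqrt{\Lambda m}}t\\&\le0.09+\frac\ell t\left(\frac{840}p+14\sqrt{\frac mp}\right).\end{aligned}$$
By (2.1), the last term is at most $0.16$. Hence $|y_m|\le d/2$. ∎

**Proof of Theorem 2.1.** Let $K$ be the closed convex hull of $D(T)$. In the smooth setting, Lemma 2.3 and (2.3) show that $v$ is good with probability at least $1-p$. We extend this conclusion in two stages.

First suppose that $T=S^{-1}$, where $S:H\to K$ is monotone and Lipschitz. Let $H_j$ be the span of $e_1,\dots,e_j$, or all of $H$ if $j>\dim H$. Let $S_j$ be the convolution of $\Pi_jS|_{H_j}$ with a smooth probability density on $H_j$ supported in the ball of radius $1/j$.

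The mapping $S_j$ is monotone and smooth, with bounded derivatives. Its values lie in the compact convex set $\Pi_jK$, whose width is at most $\ell$. Moreover, $S_j(\Pi_jw)\to S(w)$ for every $w$. Proposition 1.2 therefore applies with $T_j=S_j^{-1}$.

For general $T$, take $T_j=T+j^{-1}I$ on $H$. Its inverse is monotone, Lipschitz and everywhere defined, with values in $K$. If $w\in Tz$, then $w+z/j\in T_jz$. Proposition 1.2 applies again.

Let $\Omega$ be the set of good vectors. Solutions exist because $D(T)$ is bounded, so uniqueness and (a) follow.

For (b), the string consisting of the single parameter $a$ satisfies (2.1). If $w\in Tz$, the corresponding step sends $z+a(w-v)$ to $z$. Thus
$$|z-z^*|\le\tfrac12\big(|z-z^*|+a|w-v|\big),$$
which is (b).

For (c), the inequality $90\ell\sqrt{m/p}\le mc/2+4050\ell^2/(cp)$ shows that any $m$ consecutive parameters satisfy (2.1). Write $d_k=|z^k-z^*|$. By (1.1), $|P_kz^k-z^k|\le d_k$. Criterion $(A_r)$ and $\varepsilon_k\le\frac12$ then give
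$$|z^{k+1}-P_kz^k|\le2\varepsilon_kd_k,\qquad d_{k+1}\le(1+2\varepsilon_k)d_k.$$

Consider the $m$ steps beginning at index $i$, and let $\theta$ be the product of the factors $1+2\varepsilon_k$ over these steps. The errors committed in them sum to at most $(\theta-1)d_i$. Since the $P_k$ are nonexpansive, comparison with the exact sequence started at $z^i$ yields
$$d_{i+m}\le\big(\tfrac12+\theta-1\big)d_i\le\tfrac12\theta^2d_i.$$
Multiply these estimates over complete blocks, and use $d_{k+1}\le(1+2\varepsilon_k)d_k$ for the remaining steps. This proves (2.2). ∎

In finite dimensions, a bound on the solution and the starting point can replace the hypothesis on the domain.

**Corollary 2.4.** *Let $T$ be any maximal monotone operator on $\mathbb R^n$, and let $v$ be centered normal with covariance $\sigma^2I$. Fix $R>0$ and $0<p<1$, and put $\ell=3\sqrt nR/\sigma$. Outside a set of probability at most $p$, the following holds.*

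*If $v\in Tz^*$ for some $|z^*|\le R$, then $z^*$ is the only solution, and every exact sequence with $|z^0|\le R$ and $c_k\ge c>0$ satisfies*
$$|z^k-z^*|\le2^{-\lfloor k/m\rfloor}|z^0-z^*|,$$
*with $m$ as in (2.2).*

**Proof.** There is nothing to prove unless $D(T)$ contains a point of norm at most $R$. Let $B$ be the closed ball of radius $3R$ about the origin, and let $N_B$ be its normal cone mapping. Since $D(T)$ meets the interior of $B$, the operator $T+N_B$ is maximal monotone (Rockafellar 1970). Its domain has width at most $\ell$, so Theorem 2.1 applies to it.

The iterates for $T$ stay within $2R$ of $z^*$. They therefore lie in $B$ and are also the iterates for $T+N_B$. Finally, the convex set $T^{-1}v$ meets $B$ only at the interior point $z^*$, so it equals $\{z^*\}$. ∎

**Remark.** When $T=\partial f$ in Theorem 2.1, the exact algorithm halves its error in $O(1+\ell/(cp))$ steps, so the quadratic term is not needed. This follows from (b) by the known passage from subregularity to quadratic growth (Aragón Artacho and Geoffroy 2008). Indeed, integrating (b) along a segment gives
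$$f^*(w)\le f^*(v)+\langle z^*,w-v\rangle+\tfrac a2|w-v|^2.$$
By conjugation, $f(z)\ge f(z^*)+\langle v,z-z^*\rangle+|z-z^*|^2/(2a)$. The subgradient inequality now gives $\langle y,u\rangle\ge|y|^2/(2a)$ in (1.1). Each exact step thus divides the squared error by at least $1+c_k/a$.

For an application, consider a convex program with $n$ constraints $f_i(x)+v_i\le0$, where $v$ is as in Corollary 2.4. Suppose that its dual objective for $v=0$ is a closed proper concave function $-f$. The multipliers generated by the exact quadratic method of multipliers are the PPA iterates for $v\in\partial f(z)$ (Rockafellar 1976b).

Apply the proof of Corollary 2.4 and the remark to $\partial f+N_B$, which is again a subdifferential. Outside an event of probability at most $p$, if the initial multiplier and some dual solution have norm at most $R$, and $c_k\ge c$, then the multiplier error halves every
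$$O\!\left(1+\frac{\sqrt n\,R}{c\,\sigma\,p}\right)$$
iterations. No smoothness, strong convexity or second-order condition is required, and the number of primal variables does not enter.

## 3. Tightness of the Bounds

Fix $c>0$ and an integer $m\ge1$. Call $v$ *slow* if $v\in Tz$ has a unique solution $z^*$ and some exact sequence with $c_k=c$ and $z^0\neq z^*$ satisfies
$$|z^{k+1}-z^*|\ge e^{-1/(2m)}|z^k-z^*|\qquad\text{for all }k.$$
No block of $m$ steps halves the error of such a sequence. The lower bounds below therefore apply to the asymptotic rate as well.

**Theorem 3.1.** *(a) For any $H$ and $\gamma$ as in Section 1, let $K=\{z:|z_i|\le R_i\text{ for all }i\}$ be a box of width $\ell\in(0,\infty)$. For $T=b^{-1}I+N_K$ with $b=2mc$,*
$$\gamma\{v\text{ is slow}\}\ge1-\exp\Big(-\frac\ell{2mc}\Big).$$

*(b) Let $H=\mathbb R^2$ and $\sigma_1=\sigma_2=1$. Let $K$ be the disc of width $\ell$ centered at the origin, and let $J$ be the rotation through $\pi/2$. For $T=b^{-1}J+N_K$ with $b=c\sqrt m$,*
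$$\gamma\{v\text{ is slow}\}\ge1-\exp\Big(-\frac{\ell^2}{\pi mc^2}\Big).$$

**Proof.** (a) The width of the box is $\ell=\sqrt{2/\pi}\sum_iR_i/\sigma_i$. For any $b>0$, the solution $z^*$ is the projection of $bv$ onto $K$.

Suppose that $b|v_i|<R_i$ for some $i$. Start at $z^*+\epsilon e_i$, with $\epsilon\ne0$ small. The other coordinates remain fixed, and the $i$th constraint remains inactive. Each step multiplies the error by $(1+c/b)^{-1}\ge e^{-c/b}$.

The function $x\mapsto\log\mathbb P(|\xi_1|\ge x)$ is concave on $[0,\infty)$, with value $0$ and slope $-\sqrt{2/\pi}$ at zero. By independence,
$$\gamma\{b|v_i|<R_i\text{ for some }i\}\ge1-\prod_i\exp\Big(-\sqrt{\frac2\pi}\,\frac{R_i}{b\sigma_i}\Big)=1-e^{-\ell/b}. \tag{3.1}$$
Take $b=2mc$.

(b) This operator is Luque's rotation, rescaled and restricted to a disc. The radius of the disc is $R=\ell\sqrt{2/\pi}$. If $|v|<R/b$, then $z^*=bJ^{-1}v$ is the only solution in the interior of $K$. Since the solution set is convex, it is the only solution.

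Near $z^*$ the iteration is affine and multiplies the norm of the error by
$$(1+c^2/b^2)^{-1/2}\ge e^{-1/(2m)}.$$
The probability that $|v|<R/b$ is $1-\exp(-R^2/(2b^2))$, which is the stated bound. ∎

Let $p\le\frac12$, so that $1-e^{-x}\le p$ implies $x\le2p$. Suppose that $m$ steps halve the error from all starting points with probability at least $1-p$, for every problem of width $\ell$. Then Theorem 3.1 gives
$$m\ge\max\Big\{\frac\ell{4cp},\ \frac{\ell^2}{2\pi c^2p}\Big\}\ge\frac1{11\,p}\Big(\frac\ell c+\frac{\ell^2}{c^2}\Big).$$
Thus the value of $m$ in (2.2) is optimal, as a function of $\ell$, $c$ and $p$, up to an absolute factor. The example for the quadratic term is planar; we do not claim that this term is attained for each individual domain.

The box also permits a direct comparison with Theorem 1.1. On the event in (3.1), we have $v+(\epsilon/b)e_i\in T(z^*+\epsilon e_i)$ for all small $\epsilon$. Every constant $a$ in (1.2) is then at least $b$, however small $\delta$ is.

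For $b=\ell/(2p)$, this event has probability at least $1-e^{-2p}>p$. Hence the order $\ell/p$ in Theorem 2.1(b) is optimal. Moreover, on this event the factor $a/(a^2+c^2)^{1/2}$ must be raised to a power of at least
$$\frac{b^2}{c^2}=\frac{\ell^2}{4c^2p^2}$$
before it falls to $\frac12$. No estimate of the growth constant, inserted into Theorem 1.1, can therefore give the dependence on $p$ in (2.2).

## 4. Sublinear Convergence

In infinite dimensions, a compact domain and a Gaussian right-hand side do not suffice for linear convergence.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, let $\sigma_i=1/i$, and let $T=N_K$ for the compact box $K=\{z:|z_i|\le i^{-2}\text{ for all }i\}$. Fix $c>0$. For almost every $v$ the solution $z^*$ is unique, and the exact PPA with $z^0=0$ and $c_k=c$ satisfies*
$$\limsup_{k\to\infty}|z^k-z^*|^{1/k}=1.$$

**Proof.** Almost surely all $v_i$ are nonzero. Then $z_i^*=i^{-2}\operatorname{sign}v_i$, and
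$$|z_i^k-z_i^*|=\max\{0,\ i^{-2}-kc|\xi_i|/i\}.$$
Fix a positive integer $N$, and put $k_i=\lceil N\log i\rceil$ for $i\ge2$. The events $|\xi_i|\le1/(2c\,i\,k_i)$ are independent, and the sum of their probabilities diverges. By the Borel–Cantelli lemma, infinitely many of them occur almost surely. For each such $i$,
$$|z^{k_i}-z^*|\ge\tfrac12i^{-2}\ge\tfrac12e^{-2k_i/N}.$$
The upper limit is therefore at least $e^{-2/N}$ for every $N$. It is at most $1$ because the errors are bounded. ∎

For the same $\gamma$, the box with $R_i=i^{-2-\epsilon}$ has finite width for every $\epsilon>0$. Theorem 2.1 then gives almost sure linear convergence for every maximal monotone operator whose domain lies in that box, provided $\inf_k c_k>0$. Within this family of boxes, the exponent $2$ is the exact threshold.

## References

1. Alberti, G. & Ambrosio, L. (1999), A Geometrical Approach to Monotone Functions in $\mathbb R^n$. *Math. Z.*, 230, 259–316.
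2. Ambrosio, L., Bruè, E. & Trevisan, D. (2018), Lusin Type Approximation of Sobolev by Lipschitz Functions, in Gaussian and $\mathrm{RCD}(K,\infty)$ Spaces. *Adv. Math.*, 339, 426–452.
3. Anagnostides, I. & Sandholm, T. (2024), Convergence of $\log(1/\epsilon)$ for Gradient-Based Algorithms in Zero-Sum Games without the Condition Number: A Smoothed Analysis. *Advances in Neural Information Processing Systems*, 37.
4. Aragón Artacho, F.J. & Geoffroy, M.H. (2008), Characterization of Metric Regularity of Subdifferentials. *J. Convex Anal.*, 15, 365–380.
5. Brézis, H. (1973), *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*. North-Holland, Amsterdam.
6. Jiang, X. (2026), Local Linear Convergence of the Primal-Dual Hybrid Gradient Algorithm for Semidefinite Programming. arXiv:2607.08035.
7. Krengel, U. (1985), *Ergodic Theorems*. De Gruyter, Berlin.
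8. Leventhal, D. (2009), Metric Subregularity and the Proximal Point Method. *J. Math. Anal. Appl.*, 360, 681–688.
9. Li, X., Rockafellar, R.T. & Sun, D. (2026), Semidefinite Implementations of the Proximal Point Algorithm and Consequences for Progressive Decoupling in Optimization. arXiv:2609.23519.
10. Luque, F.J. (1984), Asymptotic Convergence Analysis of the Proximal Point Algorithm. *SIAM J. Control Optim.*, 22, 277–293. Also MIT report LIDS-P-1142 (1981).
11. Mignot, F. (1976), Contrôle dans les Inéquations Variationelles Elliptiques. *J. Funct. Anal.*, 22, 130–185.
12. Pisier, G. (1986), Probabilistic Methods in the Geometry of Banach Spaces. *Probability and Analysis*, Lecture Notes in Math., 1206, 167–241, Springer, Berlin.
13. Rockafellar, R.T. (1970), On the Maximality of Sums of Nonlinear Monotone Operators. *Trans. Amer. Math. Soc.*, 149, 75–88.
14. Rockafellar, R.T. (1976a), Monotone Operators and the Proximal Point Algorithm. *SIAM J. Control Optim.*, 14, 877–898.
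15. Rockafellar, R.T. (1976b), Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming. *Math. Oper. Res.*, 1, 97–116.
16. Rockafellar, R.T. (2023), Generic Linear Convergence through Metric Subregularity in a Variable-Metric Extension of the Proximal Point Algorithm. *Comput. Optim. Appl.*, 86, 1327–1346.
17. Spielman, D.A. & Teng, S.-H. (2004), Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. *J. ACM*, 51, 385–463.
18. Stein, E.M. & Strömberg, J.-O. (1983), Behavior of Maximal Functions in $\mathbb R^n$ for Large $n$. *Ark. Mat.*, 21, 259–269.
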